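# Characterizing the Margin Maximizing Losses of Steepest Descent in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every norm on $\mathbb R^d$ with $d\ge2$, exactly which convex, differentiable, strictly monotone losses make steepest descent maximize the margin on all separable datasets. For Euclidean norms and in the plane, these are the rapidly varying losses. All other norms share a single, strictly smaller class, which excludes some losses within a constant factor of the exponential loss. We also show that rapid variation guarantees a $1/(1+\frac12+\dots+\frac1N)$ fraction of the maximum margin on $N$ examples, under a mild curvature condition, and that this fraction is tight. For polynomial tails, steepest descent maximizes a power mean of the margins.

## 1 Introduction

On linearly separable data, many predictors drive the training loss to zero, and the optimization algorithm decides which one is learned. Gradient descent on the logistic loss selects the Euclidean maximum margin separator (Soudry et al., 2018). Coordinate descent with small steps maximizes the margin over the $\ell_1$ ball (Telgarsky, 2013). Gunasekar et al. (2018, Theorem 5) established the general principle for the exponential loss: steepest descent with respect to any norm maximizes the margin over the unit ball of that norm.

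That theorem has since been extended to faster rates (Nacson et al., 2019; Wang et al., 2023), multiclass problems and momentum (Fan et al., 2025), mini-batches (Li et al., 2026), and homogeneous networks (Tsilivis et al., 2025). For general norms, these results assume a loss with an exponential type of tail. Explicit regularization needs much less. Rosset et al. (2003) showed that the $\ell_p$ regularization path maximizes the margin whenever $\ell((1+\epsilon)u)/\ell(u)\to0$ for all $\epsilon>0$. Ji et al. (2020) showed that gradient descent and the $\ell_2$ regularization path have the same limit direction whenever either has one. Hence the same condition suffices for gradient descent.

Does it also suffice for steepest descent? If not, what is the right condition, how does it depend on the norm, and how much margin is lost without it?

The answers are expressed through the additional margin $D_\lambda(u)$ needed to multiply the loss $\ell(u)$ by $\lambda$. The condition of Rosset et al. says that $D_\lambda(u)=o(u)$. Our main result is that, for every non-Euclidean norm in dimension at least three, margin maximization holds if and only if the *total variation* of $D_\lambda$ on $[0,u]$ is $o(u)$ for every $\lambda$. To our knowledge, this is the first necessary and sufficient condition on the loss in the theorem of Gunasekar et al.

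Section 2 sets up the problem. Section 3 gives the characterization for all norms, followed by the exact worst-case margin under rapid variation. Section 4 treats heavier tails. The proofs are in the appendices.

## 2 Strictly Monotone Losses

We absorb the labels into the features $x_1,\dots,x_N\in\mathbb R^d$ and minimize $\mathcal L(w)=\sum_n\ell(\langle x_n,w\rangle)$. The following property is assumed throughout.

**Property 1 (Convex strictly monotone losses).** The loss $\ell:\mathbb R\to(0,\infty)$ is convex, differentiable and strictly decreasing, and $\ell(u)\to0$ as $u\to\infty$.

Thus $g:=-\ell'$ is continuous, positive and nonincreasing with limit $0$, and $\ell$ is a bijection onto $(0,\infty)$.

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_\star$, and let
$$m(w)=\min_n\langle x_n,w\rangle,\qquad \gamma=\max_{\|w\|\le1}m(w),\qquad B=\max_n\|x_n\|_\star .$$
The data are *separable* if $\gamma>0$. With $J(z)=\{v:\|v\|=1,\ \langle z,v\rangle=\|z\|_\star\}$, steepest descent is
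$$w_{t+1}=w_t+s_tv_t,\qquad v_t\in J(-\nabla\mathcal L(w_t)),\qquad s_t=\eta_t\Gamma_t,\qquad \Gamma_t=\|\nabla\mathcal L(w_t)\|_\star. \tag{1}$$
A *run* is any such sequence with $\eta_t>0$ and $\sum_t\eta_t=\infty$. The initialization and the choice of $v_t$ are arbitrary. A run *maximizes the margin* if $m(w_t)/\|w_t\|\to\gamma$. In that case $w_t/\|w_t\|$ converges to the maximum margin solution whenever that solution is unique.

Write $\mathcal L_t=\mathcal L(w_t)$. A run is *admissible* if either $\sup_t\eta_t<\infty$ or $\mathcal L_{t+1}/\mathcal L_t\to1$, and if for some $c\in(0,1)$ and all large $t$,
$$\mathcal L_t-\mathcal L_{t+1}\ge c\,\eta_t\Gamma_t^2. \tag{2}$$

The bounded step-sizes of Gunasekar et al. satisfy (2) with $c=1/2$, and non-summability is implicit in their theorem. Normalized steps on the exponential loss with $s_t\to0$ and $\sum_t s_t=\infty$ are also admissible.

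Admissible runs with bounded step-sizes exist for every loss: take the largest $\eta_t\le1$ satisfying (2). If these step-sizes were summable, $w_t$ would converge to a point with nonzero gradient. Near that point (2) holds for all step-sizes below a fixed threshold, which is a contradiction.

## 3 Rapidly Varying Losses

For $\lambda>0$, define
$$T_\lambda(u)=\ell^{-1}(\lambda\ell(u)),\qquad D_\lambda(u)=T_\lambda(u)-u,\qquad\text{so that}\qquad T_\lambda'(u)=\frac{\lambda g(u)}{g(T_\lambda(u))}. \tag{3}$$
For example, $D_{1/2}(u)$ is the extra margin that halves the loss.

**Property 2 (Rapid variation).** For every $\lambda>0$, $D_\lambda(u)=o(u)$ as $u\to\infty$.

This is equivalent to $\ell((1+\epsilon)u)/\ell(u)\to0$ for all $\epsilon>0$. Indeed, $T_\lambda(u)\le(1+\epsilon)u$ if and only if $\ell((1+\epsilon)u)\le\lambda\ell(u)$, and $T_{1/\lambda}$ is the inverse of $T_\lambda$.

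Under Property 2 the regularization path maximizes the margin in every norm. A minimizer $\hat w$ of $\mathcal L$ over $\|w\|\le r$ has $\ell(m(\hat w))\le N\ell(\gamma r)$, so $m(\hat w)\ge T_N(\gamma r)=(\gamma-o(1))r$.

### 3.1 Gradient descent and norms in the plane

We call a norm *Euclidean* if it is induced by an inner product.

**Theorem 1.** *Let $d\ge2$, and suppose that the norm is Euclidean or that $d=2$.*

*(a) If $\ell$ has Property 2, then every admissible run on every separable dataset maximizes the margin.*

*(b) Otherwise, there is a separable dataset of two points on which no run with bounded step-sizes maximizes the margin.*

For the $\ell_2$ norm and small constant step-sizes, part (a) follows from Rosset et al. (2003) and Ji et al. (2020). Our proof of the Euclidean case is the argument of Ji et al. We include the theorem to complete the classification.

### 3.2 Steepest descent

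In all remaining geometries, the oscillation of $D_\lambda$ matters as well as its size.

**Property 3 (Sublinear total variation).** For every $\lambda>0$, $\int_0^R|D_\lambda'(u)|\,du=o(R)$ as $R\to\infty$.

Property 3 implies Property 2. It is an averaged form of the condition $T_\lambda'\to1$, which is familiar from the Gumbel domain of attraction in extreme value theory (see Bingham et al., 1987).

**Theorem 2 (Main theorem).** *Let $\|\cdot\|$ be any non-Euclidean norm on $\mathbb R^d$, $d\ge3$.*

*(a) If $\ell$ has Property 3, then every admissible run on every separable dataset satisfies*
$$\lim_{t\to\infty}\min_n\frac{\langle x_n,w_t\rangle}{\|w_t\|}=\max_{\|w\|\le1}\min_n\langle x_n,w\rangle .$$

*(b) Otherwise, there is a separable dataset of two points on which no run with bounded step-sizes maximizes the margin.*

For the exponential loss, $D_\lambda$ is constant, and part (a) recovers the theorem of Gunasekar et al. Part (b) holds for every initialization and every way of breaking ties, and shrinking the step-sizes does not repair it. The norm need not be smooth or strictly convex. In particular, coordinate descent, sign descent, spectral descent and $\ell_p$ steepest descent with $p\ne2$ have the same margin maximizing losses.

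**Example 1.** Write $\ell=e^{-f}$, so that $T_\lambda'(u)=f'(u)/f'(T_\lambda(u))$. Each of the following conditions implies Property 3.

- *$f$ is $C^2$ and $f''/(f')^2\to0$.* Between $u$ and $T_\lambda(u)$ the function $f$ changes by $-\log\lambda$. Hence $\log f'$ changes by $o(1)$, and $T'_\lambda\to1$. This covers the logistic and probit losses, the tails $\exp(-u^\alpha)$ for all $\alpha>0$, and the tails $\exp(-\log^\beta u)$ for all $\beta>1$.
- *$uf'(u)$ is eventually nondecreasing and unbounded*, as assumed by Lyu and Li (2020). Then $f((1+\epsilon)u)-f(u)\to\infty$, which is Property 2. For large $u$ we have $T_\lambda'(u)\le T_\lambda(u)/u$ if $\lambda<1$, and the reverse inequality if $\lambda>1$. So either the positive or the negative part of $D_\lambda'$ tends to zero. Together with $D_\lambda(R)=o(R)$, this gives Property 3. All log-concave losses are covered.

**Example 2.** Let $\ell(u)=e^{-u}(1+a\sin u)$ with $0<a<1/2$. Then $\ell''(u)=e^{-u}(1-2a\cos u)>0$, and Property 1 holds. Each $D_\lambda$ is $2\pi$-periodic, so Property 2 holds. For $\lambda=e^{-\pi}$ we have $D_\lambda(0)=\pi\ne D_\lambda(\pi/2)$, so Property 3 fails.

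Thus, for arbitrarily small $a$, gradient descent and all regularization paths maximize the margin. Steepest descent fails to do so on some dataset, in each non-Euclidean norm with $d\ge3$.

Telgarsky (2013) considers the class of losses that are within constant factors of the exponential together with their first two derivatives. He proves margin guarantees when these constants tend to one in the tail, and suggests that this restriction is likely unnecessary. Example 2 lies in the larger class, so some restriction is needed, at least for bounded step-sizes.

The proof of part (a) bounds $\|w_t\|$ by the length of the optimization path, as in Telgarsky (2013) and Gunasekar et al. (2018). It compares this length with the smoothed margin $\ell^{-1}(\mathcal L_t)$, a quantity also used by Lyu and Li (2020). The new step is to show that $g$ is nearly proportional to $\ell$ around most loss levels, and that the other levels contribute negligible length.

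For part (b), we find in every non-Euclidean geometry a pair of examples on which margin maximization forces their gradient weights to keep a prescribed ratio most of the time. A maximal inequality then converts this into Property 3.

### 3.3 Coordinate descent and the worst-case margin

We next quantify the gap between Properties 2 and 3. Let $H_N=\sum_{k=1}^N1/k$.

**Theorem 3.** *(a) Suppose $\ell$ has Property 2. For every norm, every admissible run on $N$ separable examples satisfies*
$$\liminf_{t\to\infty} \frac{m(w_t)}{\|w_t\|}\ge \frac{c\,\gamma}{H_N}.$$
*If in addition $\ell$ is $C^2$, $\ell''(u)\to0$, and the step-sizes are bounded, then the lower bound is $\gamma/H_N$.*

*(b) For every $N$ and $\epsilon\in(0,1)$, there are a $C^\infty$ loss and $N$ separable points in $\mathbb R^{N+1}$ with the following properties. The loss is within constant factors of $e^{-u}$, so it has Property 2, and $\ell''(u)\to0$. Every admissible run of $\ell_1$ steepest descent with bounded step-sizes satisfies*
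$$\limsup_{t\to\infty} \frac{m(w_t)}{\|w_t\|_1}\le(1+2\epsilon)\frac{\gamma}{H_N}.$$

The constant $H_N$ is the approximation ratio of greedy set cover (Chvátal, 1979). The dataset in part (b) is modeled on the standard tight instance for that algorithm.

## 4 Regularly Varying Losses

For heavier tails, margin maximization fails in every norm by Theorems 1 and 2. The implicit bias can still be identified.

**Property 4 (Regular variation).** For some $p\ge0$ and all $r>0$, $g(ru)/g(u)\to r^{-1-p}$ as $u\to\infty$.

Examples are the tails $u^{-p}$ for $p>0$, and $1/\log u$ for $p=0$. On the cone $\{m(w)>0\}$, define
$$\Phi_p(w)=\Big(\frac1N\sum_n\langle x_n,w\rangle^{-p}\Big)^{-1/p}\quad(p>0),\qquad \Phi_0(w)=\Big(\prod_n\langle x_n,w\rangle\Big)^{1/N}.$$

**Theorem 4.** *Suppose $\ell$ has Property 4. For every norm and every separable dataset, every admissible run with bounded step-sizes satisfies*
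$$\lim_{t\to\infty}\Phi_p\big(w_t/\|w_t\|\big)=\gamma_p:=\sup\{\Phi_p(w):\|w\|\le1,\ m(w)>0\}.$$

For gradient descent with polynomial tails, the limit direction was studied by Ji et al. (2020) and Wang et al. (2022). Theorem 4 covers all norms.

## 5 Summary

Within convex strictly monotone losses, margin maximization by steepest descent has exactly two regimes. It is equivalent to $D_\lambda(u)=o(u)$ for Euclidean and planar norms, and to sublinear total variation of $D_\lambda$ for all other norms. The agreement between optimization and regularization paths known for gradient descent therefore fails in every non-Euclidean geometry of dimension at least three. For rapidly varying losses with vanishing curvature, the worst case over norms, losses and datasets is a loss of margin by exactly the factor $H_N$.

Our results are asymptotic and concern linear models. Rates in terms of the variation of $D_\lambda$, and the corresponding classification for homogeneous networks, remain open.

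---

The classical results used below are stated in Appendix F. We write $|E|$ for Lebesgue measure, and call $E\subset\mathbb R$ *negligible* if $|E\cap[0,R]|=o(R)$.

## A Properties of steepest descent

Define
$$S_t=\sum_ng(\langle x_n,w_t\rangle),\qquad \mu_t=\ell^{-1}(\mathcal L_t),\qquad M_t=\ell^{-1}(\mathcal L_t/N)=T_{1/N}(\mu_t).$$
Then $\mu_t\le m(w_t)\le M_t$. Pairing the gradient with a maximum margin solution gives the duality bound of Gunasekar et al., $\Gamma_t\ge\gamma S_t$. Thus
$$\gamma g(M_t)\le\gamma S_t\le\Gamma_t\le BS_t\le BNg(\mu_t). \tag{4}$$

**Lemma 5.** *For an admissible run on separable data, the following hold.*

*(A) $\mathcal L_t\to0$, and hence $\mu_t\to\infty$ and $\|w_t\|\to\infty$. If the step-sizes are bounded, then $s_t\to0$.*

*(B) Whenever (2) holds, $\displaystyle s_t\le\frac{\mathcal L_t-\mathcal L_{t+1}}{c\gamma S_t}\le\frac N{c\gamma}(M_{t+1}-M_t)$.*

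*(C) Under Property 2, $M_t/\mu_t\to1$, $\ell(u)/g(u)=o(u)$, and $s_t=o(\|w_t\|)$.*

*Proof.* (A) By (2), $\mathcal L_t$ is eventually decreasing and $\sum_t\eta_t\Gamma_t^2<\infty$. If $\mathcal L_t$ had a positive limit, (4) would bound $\Gamma_t$ away from zero, contradicting $\sum_t\eta_t=\infty$. The remaining claims follow from $\mu_t\le\gamma\|w_t\|$ and (4).

(B) The first inequality combines (2) and (4). For the second, convexity gives
$$(\mathcal L_t-\mathcal L_{t+1})/N=\ell(M_t)-\ell(M_{t+1})\le g(M_t)(M_{t+1}-M_t).$$

(C) The first claim is Property 2 with $\lambda=1/N$. The second follows from the convexity bound $\ell(u)/2\le g(u)D_{1/2}(u)$. Finally, (B) gives $s_t\le N\ell(M_t)/(c\gamma g(M_t))=o(\mu_t)=o(\|w_t\|)$. ∎

For admissible runs, we discard finitely many steps and assume from now on that (2) always holds and that $\mu_0>0$.

The necessity proofs use the following lemma, which does not require (2). For a two-point dataset, write
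$$x(\theta)=(1-\theta)x_1+\theta x_2,\quad a_t=\langle x_1,w_t\rangle,\quad b_t=\langle x_2,w_t\rangle,\quad \theta_t=\frac{g(b_t)}{g(a_t)+g(b_t)},$$
so that $v_t\in J(x(\theta_t))$.

**Lemma 6.** *Suppose that $\langle x_i,v\rangle$ is bounded below by a positive constant over $i\in\{1,2\}$, $\theta\in[0,1]$ and $v\in J(x(\theta))$. Then in any run with bounded step-sizes, $a_t$ and $b_t$ increase to infinity, $s_t\to0$, and $a_t\asymp b_t\asymp\|w_t\|\asymp\sum_{j<t}s_j$ for large $t$. If the run maximizes the margin and $\xi$ is orthogonal to all maximum margin solutions, then $\langle\xi,w_t\rangle=o(a_t)$.*

*Proof.* The increments of $a_t$ and $b_t$ lie between constant positive multiples of $s_t$. If $\sum_t s_t<\infty$, then $a_t$ is bounded, so $\Gamma_t\ge\gamma g(a_t)$ is bounded away from zero. This contradicts $\sum_t\eta_t=\infty$. Hence $a_t,b_t\to\infty$, which gives $s_t\to0$ and the stated comparisons. For the last claim, every accumulation point of $w_t/\|w_t\|$ is a maximum margin solution. ∎

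## B Steepest descent for non-Euclidean norms

The proof of Theorem 2 has three parts: sufficiency of Property 3, a construction of two-point datasets, and necessity.

### B.1 Proof of Theorem 2(a)

This argument is valid for every norm. Fix a small $\epsilon\in(0,\frac1{2N})$. Constants denoted by $C$ depend only on $N,B,\gamma,c$.

Let $\psi=g\circ\ell^{-1}$, which is nondecreasing. Call $u$ *regular* if, with $y=\ell(u)$,
$$\Big|\psi(z)-\frac zy\,\psi(y)\Big|\le\epsilon\,\psi(y)\qquad\text{for all }z\in(0,2y]. \tag{5}$$

**Step 1: The irregular points are negligible.** By (3), $T_\lambda'(u)=\lambda\psi(y)/\psi(\lambda y)$. For each fixed $\lambda$, Property 3 and Markov's inequality give $|\psi(\lambda y)/\psi(y)-\lambda|\le\epsilon/2$ outside a negligible set of $u$. Apply this to $\lambda=2k/K$ for $k=1,\dots,K$, where $K\ge4/\epsilon$. Since $\psi$ is positive and monotone, (5) holds outside the union of these $K$ sets.

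**Step 2: Steps with $\mathcal L_t>(1+\epsilon)\mathcal L_{t+1}$ have finite total length.** If $\mathcal L_{t+1}/\mathcal L_t\to1$, there are finitely many such steps. If $\eta_t\le\eta_+$, then (2) gives $s_t^2\le\eta_+\mathcal L_t/c$, and $\mathcal L_t$ decreases geometrically along these steps.

**Step 3: Steps that cross no regular point.** Let $I_t$ be the set of $j<t$ for which $[\mu_j,\mu_{j+1}]$ contains no regular point. By Lemma 5(B), Step 1 and Property 3,
$$\sum_{j\in I_t}s_j\le C\sum_{j\in I_t}\int_{\mu_j}^{\mu_{j+1}}T_{1/N}'\le C\,\big|\{u\in[0,\mu_t]\text{ irregular}\}\big|+C\int_0^{\mu_t}|D_{1/N}'|=o(\mu_t).$$

**Step 4: The remaining steps.** Here $\mathcal L_t\le(1+\epsilon)\mathcal L_{t+1}$, and (5) holds for some $y\in[\mathcal L_{t+1},\mathcal L_t]$. Put
$$G=\psi(y),\qquad z_n=\ell(\langle x_n,w_t\rangle),\qquad z_n'=\ell(\langle x_n,w_{t+1}\rangle).$$
All $z_n$ and $z_n'$ lie in $(0,2y]$. By (5),
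$$S_t=\sum_n\psi(z_n)\ge G\mathcal L_t/y-N\epsilon G\ge(1-N\epsilon)G.$$
Since $\mathcal L_t-\mathcal L_{t+1}\le\epsilon y$, Lemma 5(B) gives $s_t\le C\epsilon y/G$. By the mean value theorem,
$$|z_n-z_n'|\le\psi(2y)Bs_t\le3GBs_t\le C\epsilon y.$$
Applying (5) again gives $|\psi(z_n)-\psi(z_n')|\le C\epsilon G$. Therefore $\|\nabla\mathcal L(w_{t+1})-\nabla\mathcal L(w_t)\|_\star\le C\epsilon G$. Convexity of $\mathcal L$ and (4) now yield
$$\mathcal L_t-\mathcal L_{t+1}\ge s_t\langle-\nabla\mathcal L(w_{t+1}),v_t\rangle\ge s_t(\Gamma_t-C\epsilon G)\ge s_tG(\gamma-C\epsilon).$$
In the other direction, convexity of $\ell$ and (5) yield
$$\mathcal L_t-\mathcal L_{t+1}\le\psi(\mathcal L_t)(\mu_{t+1}-\mu_t)\le(1+2\epsilon)G(\mu_{t+1}-\mu_t).$$
Hence $(\gamma-C\epsilon)s_t\le(1+2\epsilon)(\mu_{t+1}-\mu_t)$.

**Step 5: The normalized margin.** Summing over the three kinds of steps,
$$\|w_t\|\le\|w_0\|+\sum_{j<t}s_j\le\Big(\frac{1+2\epsilon}{\gamma-C\epsilon}+o(1)\Big)\mu_t.$$
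Since $\mu_t\le m(w_t)\le\gamma\|w_t\|$, letting $\epsilon\to0$ finishes the proof. ∎

### B.2 Two-point datasets that fix the ratio of gradient weights

**Lemma 7.** *Let the norm be non-Euclidean, $d\ge3$, $\lambda>0$ and $\delta\in(0,1)$. Put*
$$\Theta=\Big\{\theta\in(0,1):\ \lambda e^{-\delta}<\frac\theta{1-\theta}<\lambda e^{\delta}\Big\}.$$
*There are a separable pair $x_1,x_2$ and a vector $\xi$ such that:*

*(i) $\langle x_i,v\rangle\in[e^{-\delta},e^\delta]$ for $i=1,2$, all $\theta\in[0,1]$ and all $v\in J(x(\theta))$;*

*(ii) $\langle\xi,w^*\rangle=0$ for every maximum margin solution $w^*$;*

*(iii) $\langle\xi,v\rangle\le0$ for all $\theta\in[0,1]$ and $v\in J(x(\theta))$, with strict inequality if $\theta\notin\Theta$.*

*Proof.* **Reduction to $d=3$.** The dual norm violates the parallelogram law, so it is non-Euclidean on some three-dimensional subspace $X$. We choose $x_1,x_2,\xi$ in $X$. By the Hahn–Banach theorem, the map $v\mapsto\langle\cdot,v\rangle|_X$ sends the primal unit ball onto the unit ball of $X^*$. It preserves pairings with $X$, so it sends steepest directions and maximum margin solutions to those of the problem in $X^*$. We may therefore assume $d=3$.

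Let $K$ be the primal unit ball, $\Sigma$ the dual unit sphere, and $\theta_0=\lambda/(1+\lambda)\in\Theta$. In both cases below,
$$x(\theta)=x(\theta_0)+(\theta-\theta_0)e,\qquad x(\theta_0)\in\Sigma,$$
where $e\neq0$ can be taken arbitrarily short. For $v\in J(x(\theta))$ we then have $|\langle x_i,v\rangle-1|\le2\|e\|_\star$. This gives (i) and separability, so it remains to arrange (ii) and (iii).

**Case 1: $\Sigma$ has a two-dimensional face.** Write this face as $F=\Sigma\cap A$, where $A=\{x:\langle x,\bar v\rangle=1\}$ and $\|\bar v\|=1$. On $A$ the dual norm is at least $1$, with equality exactly on $F$.

Let $z$ be an exposed point of $F$, and let $z+\mathbb Re\subset A$ be a line meeting $F$ only at $z$. Choose $\xi$ so that $z+\xi$ lies in the relative interior of $F$. Shorten $e$ so that $z+\xi\pm e\in F$. For $\kappa\in(0,1)$, set
$$x(\theta)=z+\kappa\xi+(\theta-\theta_0)e\in A.$$

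The vector $\bar v$ has margin $1$, so any maximum margin solution $w^*$ has $\langle x(\theta_0),w^*\rangle\ge1$. But $\langle\cdot,w^*\rangle\le1$ on $F$, and $x(\theta_0)$ is in the relative interior of $F$. Hence $\langle\cdot,w^*\rangle$ is constant on $F$, which proves (ii).

Next, $x(\theta)+(1-\kappa)\xi\in F$. For $v\in J(x(\theta))$ this gives
$$1\ge\|x(\theta)\|_\star+(1-\kappa)\langle\xi,v\rangle.$$
So $\langle\xi,v\rangle\le0$, with equality only if $x(\theta)\in F$. At $\kappa=0$, the compact set $\{x(\theta):\theta\in[0,1]\setminus\Theta\}$ is disjoint from $F$. It remains disjoint for small $\kappa>0$, which proves (iii).

**Case 2: $\Sigma$ has no two-dimensional face.** We first find a Euclidean unit vector $k$, with orthogonal plane $\Pi=k^\perp$, such that:

1. $\Pi$ is not the range of a linear projection of $\|\cdot\|_\star$-operator norm one;
2. $\partial K$ contains no segment parallel to $k$;
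3. $\Sigma\cap\Pi$ contains no segment.

The vectors satisfying condition 1 form a nonempty set by Kakutani's theorem. This set is open, because the rank-two projections of norm one form a compact set.

The directions of segments in $\partial K$ of length at least $1/j$ form a closed set, which is null by the Ewald–Larman–Rogers theorem. So condition 2 fails only on a meager set.

For condition 3, let $U$ be an open ball with rational center and radius. Let $Z(U)$ be the set of $k$ for which $k^\perp\cap\Sigma\cap U$ is nonempty and contained in a line. Every $k$ violating condition 3 lies in some $Z(U)$. We claim that $Z(U)$ is nowhere dense.

Suppose instead that it is dense in a nonempty open set $V$. Take $k\in Z(U)\cap V$ and $q\in k^\perp\cap\Sigma\cap U$. Rotate $k$ slightly about the axis $\mathbb Rq$ to get $k'\in V\setminus\{\pm k\}$. For $k''\in Z(U)$ close enough to $k'$, the line $k^\perp\cap k''^\perp$ meets $\Sigma$ at a point $q''\in U$. Each of the convex curves $k^\perp\cap\Sigma$ and $k''^\perp\cap\Sigma$ then contains a segment with $q''$ in its relative interior. These segments are not parallel, since otherwise they would lie on the line $k^\perp\cap k''^\perp$ through the origin. A supporting plane at $q''$ contains both, so $\Sigma$ has a two-dimensional face. This contradiction proves the claim.

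Baire's theorem now provides the required $k$.

*Choice of $\xi$.* Let $\pi$ be the orthogonal projection onto $\Pi$, and let $P=\pi K$. By condition 2, each $q\in\partial P$ has a unique preimage $\iota(q)=q+\sigma(q)k$ in $K$. The function $\sigma$ is odd, and it is continuous by compactness. Extend $\sigma$ and $\iota$ homogeneously to $\Pi$.

If $\sigma$ were linear, $\iota\pi$ would be a norm-one projection for $\|\cdot\|$ with kernel $\mathbb Rk$. Its adjoint would violate condition 1. So there are linearly independent $q_0,q_1\in\Pi$ such that $r\mapsto\sigma(q_r)$ is not affine on $[0,1]$, where $q_r=(1-r)q_0+rq_1$.

Replacing $k$ by $-k$ if necessary, part of the graph of this function lies strictly above the chord joining its endpoints. By Straszewicz's theorem, the convex hull of the graph has an exposed point strictly above the chord. It is a point of the graph, at some $r^*\in(0,1)$. The exposing line is not vertical, and it passes above the rest of the graph. Hence some $b\in\Pi$ satisfies $\sigma(q_r)\le\langle b,q_r\rangle$ on $[0,1]$, with equality only at $r^*$.

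Put $\xi=k-b$, so that $\langle\xi,\iota(q)\rangle=\sigma(q)-\langle b,q\rangle$. Let $\mathcal C=\iota(\partial P)$, and let $\bar v\in\mathcal C$ be the normalization of $\iota(q_{r^*})$. Then $\langle\xi,\bar v\rangle=0$, and $\langle\xi,v\rangle<0$ for all other $v\in\mathcal C$ near $\bar v$. In particular, the set
$$W=\{\bar v\}\cup\{v\in\mathcal C:\langle\xi,v\rangle<0\}$$
is open in $\mathcal C$.

*Choice of the data.* For nonzero $x\in\Pi$ we have $J(x)\subset\mathcal C$, because $\pi v$ maximizes $\langle x,\cdot\rangle$ over $P$ whenever $v\in J(x)$. Choose $z\in\Sigma\cap\Pi$ supporting $P$ at $\pi\bar v$, so that $\bar v\in J(z)$.

The set $J(z)$ is convex, and $\bar v$ is a strict local maximum of $\langle\xi,\cdot\rangle$ on it. Hence $J(z)\subset W$. Since $J$ has a closed graph and takes values in a compact set, $J(x)\subset W$ for all $x\in\Pi$ near $z$. Take a short nonzero $e\in\Pi$ with $\langle e,\bar v\rangle=0$, and set $x(\theta)=z+(\theta-\theta_0)e$.

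Now $\langle\xi,v\rangle\le0$ on $J(x(\theta))$, and equality requires $v=\bar v$. In that case $\|x(\theta)\|_\star=\langle x(\theta),\bar v\rangle=1$, so the segment from $z$ to $x(\theta)$ lies in $\Sigma$. Condition 3 forces $\theta=\theta_0$, which proves (iii).

Finally, $\bar v$ has margin $1$, so a maximum margin solution $w^*$ has $\langle x_i,w^*\rangle\ge1\ge\langle z,w^*\rangle$. Since $z$ lies strictly between $x_1$ and $x_2$, both margins equal $1$. As $x_1,x_2$ span $\Pi$, we get $\pi w^*=\pi\bar v\in\partial P$. Hence $w^*=\bar v$, which proves (ii). ∎

### B.3 Proof of Theorem 2(b)

Suppose that each dataset of Lemma 7 has a margin maximizing run with bounded step-sizes. We deduce Property 3. We write $A\in\lambda e^{\pm\delta}$ for $\lambda e^{-\delta}\le A\le\lambda e^\delta$. First fix $\lambda$, $\delta$ and such a run.

**Step 1: The ratio of slopes.** By (iii) and compactness, $\langle\xi,v_j\rangle$ is at most a negative constant when $\theta_j\notin\Theta$, and it is never positive. By (i), (ii) and Lemma 6, the steps $j<t$ with $\theta_j\notin\Theta$ therefore have total length $o(a_t)$.

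When $\theta_j\in\Theta$, the values $g(a_j)$ and $g(b_j)$ are comparable, so $s_j$ is at most a constant times $\min\{g(a_j),g(b_j)\}$. Among these steps, those with $g(a_{j+1})<e^{-\delta}g(a_j)$ or $g(b_{j+1})<e^{-\delta}g(b_j)$ have finite total length, by summing geometric series.

Call step $j$ *bad* if $\theta_j\notin\Theta$ or if one of these two drops occurs. The union $E$ of the intervals $[a_j,a_{j+1}]$ over bad steps is negligible.

Let $\varphi$ be the piecewise linear function on $[a_0,\infty)$ with $\varphi(a_j)=b_j$. By (i), $\varphi'\in e^{\pm2\delta}$. By the definition of bad steps,
$$g(\varphi(u))/g(u)\in\lambda e^{\pm2\delta}\qquad\text{for }u\ge a_0,\ u\notin E. \tag{6}$$

**Step 2: The ratio of losses.** Put $\alpha=1-e^{-\delta}$ and
$$E^*=\{u\ge a_0:\ |E\cap[u,u+r]|>\alpha r\text{ for some }r>0\}.$$
For large $R$ and $u\le R\le r$, we have $|E\cap[u,u+r]|\le|E\cap[a_0,2r]|\le\alpha r$. So only radii $r\le R$ matter when $u\le R$. The maximal inequality gives
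$$|E^*\cap[a_0,R]|\le|E\cap[a_0,2R]|/\alpha=o(R).$$

Let $u\ge a_0$ lie outside $E^*$, and let $f\ge0$ be nonincreasing and integrable on $[u,\infty)$. Its superlevel sets are intervals starting at $u$. Integrating over the levels gives
$$\int_{[u,\infty)\setminus E}f\ \ge\ e^{-\delta}\int_u^\infty f .$$
Applying this to $f=g$ and $f=g\circ\varphi$, and using (6), we get $\int_u^\infty g\circ\varphi\in\lambda\ell(u)e^{\pm3\delta}$. Since $\ell(\varphi(u))=\int_u^\infty(g\circ\varphi)\,\varphi'$,
$$\ell(\varphi(u))/\ell(u)\in\lambda e^{\pm5\delta}. \tag{7}$$

**Step 3: Comparison with $T_\lambda$.** Apply Steps 1 and 2 with $\lambda e^{5\delta}$ and with $\lambda e^{-5\delta}$ in place of $\lambda$, obtaining $\varphi_+$ and $\varphi_-$. Outside a negligible set, (7) gives
$$\varphi_+(u)\le T_\lambda(u)\le\varphi_-(u).$$
Monotonicity of $g$, together with (6) and (3), then gives $T_\lambda'(u)\in e^{\pm7\delta}$ outside a negligible set.

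Also $\varphi_-(u)\le e^{2\delta}u+O(1)$. For large $R$, the interval $[R,e^\delta R]$ contains a non-exceptional point. Since $T_\lambda$ is increasing, $T_\lambda(R)\le e^{3\delta}R+O(1)$. Using $T'_\lambda>0$,
$$\int_0^R|D_\lambda'|=D_\lambda(R)-D_\lambda(0)+2\int_0^R(1-T_\lambda')_+\le\big(e^{3\delta}-1+14\delta+o(1)\big)R.$$
As $\delta$ and $\lambda$ were arbitrary, Property 3 holds. ∎

## C Euclidean and planar norms

### C.1 Proof of Theorem 1(a)

Let $w^*$ be a maximum margin solution and $z_t=-\nabla\mathcal L(w_t)/\Gamma_t$. By (4), $\langle z_t,w^*\rangle\ge\gamma/B$.

Fix $\epsilon\in(0,1)$. For large $t$, Property 2 gives
$$\mathcal L\big((1+\epsilon)m(w_t)w^*/\gamma\big)\le N\ell\big((1+\epsilon)m(w_t)\big)\le\ell(m(w_t))\le\mathcal L_t.$$
By convexity of $\mathcal L$,
$$0<\langle z_t,w_t\rangle\le(1+\epsilon)\frac{m(w_t)}\gamma\langle z_t,w^*\rangle. \tag{8}$$

**Euclidean norms.** After a linear change of coordinates, the norm is $\ell_2$ and $v_t=z_t$. By (8) and Lemma 5(C), for large $t$,
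$$\|w_{t+1}\|-\|w_t\|\le s_t\frac{\langle z_t,w_t\rangle}{\|w_t\|}+\frac{s_t^2}{2\|w_t\|}\le(1+2\epsilon)\langle w_{t+1}-w_t,w^*\rangle.$$
Summing and letting $\epsilon\to0$ gives $w_t/\|w_t\|\to w^*$.

**Planar norms.** Put $\hat w=w_t/\|w_t\|$ and suppose $m(\hat w)<(1-\epsilon)\gamma$. By (8), every $q$ on the segment $[w^*,v_t]$ satisfies
$$\langle z_t,q\rangle\ge\langle z_t,w^*\rangle\ge\langle z_t,\hat w\rangle+\epsilon^2\gamma/B.$$
If $\|q-r\hat w\|=\rho$ for a scalar $r$, then $|r|\le1+\rho$, and so $\langle z_t,q\rangle\le\langle z_t,\hat w\rangle+2\rho$. Thus the whole segment is at distance at least $\epsilon^2\gamma/(2B)$ from the line $\mathbb Rw_t$. In particular, $v_t$ and $w^*$ lie on the same side of that line.

Parametrize directions in the half-plane $\langle x_1,\cdot\rangle>0$ by their angle. The directions with normalized margin at least $(1-\epsilon)\gamma$ form a closed interval containing the direction of $w^*$. Let $\Delta_t$ be the angular distance from $w_t$ to this interval, and let $r_t=s_t/\|w_t\|\to0$.

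Each step changes the angle by $O(r_t)$. When $\Delta_t>0$, the preceding distance bound shows that the step turns toward the interval by at least a constant multiple of $r_t$. So there are constants $\kappa,C>0$ such that, for large $t$,
$$\Delta_{t+1}\le\max\{\Delta_t-\kappa r_t,\ Cr_t\}.$$
Since $r_t\ge\log(\|w_{t+1}\|/\|w_t\|)$, we have $\sum_t r_t=\infty$. Hence $\Delta_t\to0$. Letting $\epsilon\to0$ finishes the proof. ∎

### C.2 Proof of Theorem 1(b)

This argument works for any norm with $d\ge2$. Let $z$ be an exposed point of the dual unit ball, exposed by a unit vector $\bar v$. Choose $e$ with $\langle e,\bar v\rangle=0$ and $0<\|e\|_\star\le1/10$. Then $\|z+\tau e\|_\star>1$ for all $\tau\ne0$.

Take $x_1=z-e$ and $x_2=z+4e$, so that $x(\theta)=z+(5\theta-1)e$. For $v\in J(x(\theta))$ we have $\langle x_i,v\rangle\in[1/2,3/2]$.

The vector $\bar v$ has margin $1$, and $z=(4x_1+x_2)/5$. So every maximum margin solution has both margins equal to $1$, and is orthogonal to $e$. If a run with bounded step-sizes maximizes the margin, Lemma 6 gives
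$$b_t-a_t=5\langle e,w_t\rangle=o(a_t).$$

If $g(b_t)\ge g(a_t)/2$, then $\tau:=5\theta_t-1\ge2/3$. By convexity of the dual norm,
$$\langle e,v_t\rangle\ge\frac{\|z+\tau e\|_\star-1}\tau\ge\tfrac32\big(\|z+\tfrac23e\|_\star-1\big)>0.$$

Fix $\epsilon>0$. For large $u$, the steps with $a_t\in[u,(1+\epsilon)u]$ are consecutive and have total length at least $\epsilon u/2$. Across them, $\langle e,w_t\rangle$ changes by $o(u)$. So one of them has $g(b_t)<g(a_t)/2$. For that step $b_t\le(1+2\epsilon)u$, and therefore $g((1+2\epsilon)u)\le g(u)/2$.

Since $\epsilon$ is arbitrary, iterating this bound shows that $g((1+\epsilon)u)/g(u)\to0$ for every $\epsilon>0$. Integrating over $[u,\infty)$ gives $\ell((1+\epsilon)u)/\ell(u)\to0$, which is Property 2. ∎

## D The worst-case margin

### D.1 Proof of Theorem 3(a)

Define $\Lambda(h)=\int_0^\infty g(u)\,\mathbf 1[g(u)\le h]\,du$. Suppose $S_j\le h$. The $k$-th smallest margin of $w_j$ is positive, and $g$ is at most $h/k$ there. So its loss is at most $\Lambda(h/k)$, and $\mathcal L_j\le\sum_{k=1}^N\Lambda(h/k)$. Applying this to the first such $j$ gives
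$$\sum_{j:\,S_j\le h}(\mathcal L_j-\mathcal L_{j+1})\le\sum_{k=1}^N\Lambda(h/k).$$

For $j<t$ we have $S_j\ge g(M_t)$, so $1/S_j=\int_{g(M_t)}^\infty\mathbf 1[S_j\le h]\,h^{-2}dh$. By Lemma 5(B) and Tonelli's theorem,
$$c\gamma\sum_{j<t}s_j\le\sum_{k=1}^N\int_{g(M_t)}^\infty\frac{\Lambda(h/k)}{h^2}\,dh=\sum_{k=1}^N\int_0^\infty\frac{g(u)\,du}{\max\{g(M_t),kg(u)\}}\le H_NM_t+\frac{N\ell(M_t)}{g(M_t)}.$$
The last inequality splits each integral at $u=M_t$. By Lemma 5(C), the right side is $(H_N+o(1))\mu_t$. Since $m(w_t)\ge\mu_t$, this proves the first bound.

For the second bound, all margins are at least $\mu_t$ along step $t$. Taylor's theorem gives
$$\mathcal L_t-\mathcal L_{t+1}\ge\eta_t\Gamma_t^2\Big(1-\tfrac12\eta_tNB^2\sup_{u\ge\mu_t}\ell''(u)\Big).$$
So (2) eventually holds for every $c<1$. ∎

### D.2 Proof of Theorem 3(b)

**The construction.** Choose $K>N/\epsilon$, and put $Q=\log K$ and $\omega=\epsilon/(4N^2H_N)$. Let $g$ be a smooth nonincreasing function with $g(u+Q)=g(u)/K$ and $g=1$ on $[\omega Q,Q]$. Then $g$ is an integer power of $K$ outside the *transition intervals* $[jQ,(j+\omega)Q]$, $j\in\mathbb Z$.

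Let $\ell(u)=\int_u^\infty g$. Both $e^u\ell(u)$ and $e^u\ell''(u)$ are periodic, so $\ell$ has the stated properties.

With standard basis $e_0,\dots,e_N$, take
$$x_n=e_0+(1+\epsilon)\,n\,e_n,\qquad n=1,\dots,N.$$
The vector $e_0$ shows that $\gamma\ge1$. All entries of $-\nabla\mathcal L$ are positive, and $v_t$ is a convex combination of the basis vectors with the largest entry. So every margin is nondecreasing, and each step raises it by at least the increase in $w[0]$.

**Coordinate $0$ is rarely used.** Suppose no margin lies in a transition interval. Let the largest weight $G=\max_ng(\langle x_n,w_t\rangle)$ be attained by exactly $k$ examples. The other weights are at most $G/K$. One of these $k$ examples has index $n\ge k$, so
$$-\partial_n\mathcal L\ge(1+\epsilon)kG>kG+NG/K\ge-\partial_0\mathcal L.$$
Thus $w[0]$ changes only in steps that start with some margin in a transition interval.

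Fix an example $n$. Since $s_t\to0$, the steps that start with its margin in a given transition interval raise that margin by at most $2\omega Q$ in total, for all but finitely many intervals. By time $t$, this margin has met at most $\langle x_n,w_t\rangle/Q+O(1)$ transition intervals. Using $\|x_n\|_\infty\le2N$,
$$w_t[0]\le2\omega\sum_n\langle x_n,w_t\rangle+O(1)\le4N^2\omega\|w_t\|_1+O(1)=\frac{\epsilon}{H_N}\|w_t\|_1+O(1).$$

**The margin.** Divide $m(w_t)\le w_t[0]+(1+\epsilon)n\,w_t[n]$ by $n$ and sum over $n$. This gives
$$H_N\,m(w_t)\le H_Nw_t[0]+(1+\epsilon)\|w_t\|_1\le(1+2\epsilon)\|w_t\|_1+O(1).$$
Since $\gamma\ge1$ and $\|w_t\|_1\to\infty$, the claim follows. ∎

## E Regularly varying losses

*Proof of Theorem 4.* The function $\Phi_p$ is concave and positively homogeneous. By Euler's identity, $\Phi_p(w')\le\langle\nabla\Phi_p(w),w'\rangle$ for all $w,w'$ in the cone. Hence $\|\nabla\Phi_p(w)\|_\star\ge\gamma_p$.

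The convergence in Property 4 is uniform over $r\in[1,\infty)$, because the functions are positive and monotone in $r$, and the limit is continuous and vanishes at infinity. By Lemma 5(A), $m_t:=m(w_t)\to\infty$ and $s_t\to0$. Therefore
$$\frac{-\nabla\mathcal L(w_t)}{g(m_t)}=A_t+o(1),\qquad A_t:=\sum_n\Big(\frac{\langle x_n,w_{t+1}\rangle}{m_t}\Big)^{-1-p}x_n.$$
The left side has dual norm at least $\gamma$. It follows that $\langle A_t,v_t\rangle\ge(1-o(1))\|A_t\|_\star$.

The vector $A_t$ is a positive multiple of $\nabla\Phi_p(w_{t+1})$. By concavity,
$$\Phi_p(w_{t+1})-\Phi_p(w_t)\ge s_t\langle\nabla\Phi_p(w_{t+1}),v_t\rangle\ge(1-o(1))\gamma_ps_t.$$
Summing, and using $\sum_{j<t}s_j\ge\|w_t\|-\|w_0\|\to\infty$, gives $\liminf_t\Phi_p(w_t)/\|w_t\|\ge\gamma_p$. The reverse bound holds by the definition of $\gamma_p$. ∎

## F Preliminaries

**Kakutani's theorem** (Kakutani, 1939). Suppose a real normed space has dimension at least three, and each of its two-dimensional subspaces is the range of a linear projection of norm one. Then the norm is induced by an inner product.

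**Ewald–Larman–Rogers theorem** (Ewald et al., 1970). For a convex body in $\mathbb R^3$, the directions of the nondegenerate segments in its boundary form a set of surface measure zero on the Euclidean unit sphere.

**Straszewicz's theorem** (see Rockafellar, 1970, Section 18). A nonempty compact convex subset of $\mathbb R^d$ is the closed convex hull of its exposed points.

**One-sided maximal inequality** (Riesz, 1932). For measurable $F\subset\mathbb R$ and $\alpha>0$,
$$\big|\{u:\ |F\cap[u,u+r]|>\alpha r\text{ for some }r>0\}\big|\le|F|/\alpha.$$
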